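# Potential games without equilibrium in heterogeneous populations: the limits of Lipschitz regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Zusai's framework for evolution with a continuum of types, equilibrium stability is proved for games whose potential is weakly continuous. We ask whether this requirement can be dropped in *regular* games, where payoffs are bounded and continuous in the type, and both payoffs and best responses are Lipschitz in the variational norm. It can be dropped for affine payoffs, but not for quadratic ones. We construct a regular two-strategy game with a cubic potential and no equilibrium. A second such game has a unique equilibrium that is not globally attracting, even weakly, under any admissible dynamic. Both games arise from matching three agents with common interests and pairwise independent types. The construction extends to matches of any odd size $q\ge3$ in which any $q-1$ types are independent. For every $k$, it also gives a finite-player, two-action, common-interest Bayesian game in which any $k$ types are independent and no measurable equilibrium exists.

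## 1 Introduction

Potential games give evolutionary dynamics their most general convergence theorem. With finitely many types, the potential increases under every admissible dynamic, and play approaches the set of equilibria (Sandholm, 2001). Zusai (2019) extends this conclusion to arbitrary type distributions, without the aggregability used by Ely and Sandholm (2005). His assumptions are of two kinds. Lipschitz conditions in the variational norm make the dynamic well posed. Continuity in the weak topology is then added to obtain existence and stability of equilibrium. The second kind is harder to interpret, and one would like to know whether it is needed once the first is in place.

Some evidence suggests that it is not. Equilibrium exists in Bayesian games with absolutely continuous information and suitably continuous payoffs (Milgrom and Weber, 1985). For Bayesian potential games, Einy and Haimanko (2020, 2022) obtain pure equilibria under either concavity or absolute continuity. Games without measurable equilibria were found by Simon (2003), Hellman (2014), and Simon and Tomkowicz (2018); see also Hellman and Levy (2017). In those three examples, however, some *pair* of players already has a singular joint type distribution, so that a type's payoff depends on the behavior of a null set of other types. Zusai's Lipschitz condition excludes this mechanism: a group of mass $\varepsilon$ can change a type's payoff only by $O(\varepsilon)$.

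In this paper, we find the exact polynomial degree at which the Lipschitz conditions stop being sufficient. For affine payoffs they imply weak continuity (Theorem 1). This is an elementary benchmark. Our main result is that, for quadratic payoffs, they imply neither existence nor global attraction of equilibrium, even in a game with common interests (Theorem 2). The examples satisfy Zusai's three regularity assumptions with uniform constants. Moreover, the average payoff of every fixed group of types is weakly continuous.

The proof starts from a polynomial on Hilbert space with no constrained maximum, and no first-order candidate for one, on the unit ball. It is a gradient counterpart of Kakutani's (1943) map without fixed points, and it uses the half-space nonexistence mechanism of Esteban and Lions (1982). We then realize this polynomial in a regular game, so that the equilibrium condition reduces *exactly* to its first-order condition. This step uses Gaussian quadrature and signed combinations of Riesz products. The latter device comes from the theory of Sidon sets (Drury, 1970; Méla, 1982).

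Section 2 sets up the model. Section 3 states the results, and Section 4 describes the construction. Section 5 treats finitely many players, and Section 6 concludes. All proofs are in the appendices. Numbered items of Zusai (2019) refer to the version of April 2019.

## 2 The base model

### 2.1 Heterogeneous population games

Types $\theta$ belong to a complete separable metric space $\Theta$ and have distribution $\mathbb P$. Agents choose from a finite set $\mathcal S$. A **strategy distribution** $X\in\mathcal X$ is a probability measure on $\mathcal S\times\Theta$ with marginal $\mathbb P$. Its density $x(\theta)$ is the mixed strategy of type $\theta$. The variational norm is
$$\|X-X'\|=\mathbb E\sum_s|x_s-x'_s|.$$
In the weak topology, $\mathcal X$ is compact and metrizable.

A game assigns a payoff $F_s[X](\theta)$ to each strategy and type. We call $X$ an **equilibrium** if $x(\theta)$ is supported on the maximizers of $F_s[X](\theta)$ for almost all $\theta$. A function $f:\mathcal X\to\mathbb R$ is a **potential** if
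$$f(X')=f(X)+\langle F[X],X'-X\rangle+o(\|X'-X\|),\qquad \langle F,X\rangle:=\mathbb E\sum_sF_sx_s .$$
Zusai's Definition 5 also requires $f$ to be weakly continuous. We do not.

**Definition 1 (Regular games).** A game is **regular** if its payoffs are uniformly bounded and continuous in $\theta$, and there is a constant $C$ such that
$$|F_s[X](\theta)-F_s[X'](\theta)|\le C\|X-X'\|\quad\text{for all }s,\theta, \tag{1}$$
$$\mathbb P(s\text{ is a best response to }X,\ s'\text{ is a best response to }X')\le C\|X-X'\|\quad\text{for }s\ne s'. \tag{2}$$
Following Zusai, we impose these conditions on all signed measures with densities in $[-3,3]$.

Conditions (1) and (2) give Zusai's Assumptions 1 and 3. Taking $X=X'$ in (2) shows that ties among best responses have probability zero.

With $\mathcal S=\{-1,+1\}$, we identify $X\in\mathcal X$ with the mean action $m=x_{+1}-x_{-1}:\Theta\to[-1,1]$. Then $\|X-X'\|=\mathbb E|m-m'|$.

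**Example 1 (Team matching games).** Let $\mathcal S=\{-1,+1\}$, and let agents be matched in groups of $q$. In each match, a hidden state $\omega=\pm1$ is drawn with equal probabilities. The types $(\theta^1,\dots,\theta^q)$ then follow an exchangeable distribution $Q_\omega$ with marginals $\mathbb P$. Each member observes only her own type. All members receive the same payoff $u$, a bounded continuous function of the state, types and actions that is symmetric in the members. Matching is **$k$-wise independent** if any $k$ of the types are independent under each $Q_\omega$.

Let $W(m_1,\dots,m_q)$ be the expected payoff when member $r$ uses $m_r$. Let $\pi[m_2,\dots,m_q](\theta)$ be half the difference between member 1's expected payoffs from $+1$ and $-1$, given $\theta^1=\theta$. Write $\pi[m]=\pi[m,\dots,m]$. Omitting a term that does not depend on the agent's own action, we set
$$F_s[m](\theta)=s\,\pi[m](\theta),\qquad f(m)=W(m,\dots,m)/q. \tag{3}$$
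These are polynomials in $m$ of degrees at most $q-1$ and $q$.

### 2.2 Evolutionary dynamics

A revision protocol specifies switching rates $\rho_{ss'}$ as functions of the agent's payoff vector. It induces the dynamic $\dot X=V^F[X]$ given by
$$\dot x_s(\theta)=\sum_{s'}x_{s'}(\theta)\rho_{s's}(F[X](\theta))-x_s(\theta)\sum_{s'}\rho_{ss'}(F[X](\theta)).$$
We consider Zusai's two classes of protocols. An *L-continuous* protocol has Lipschitz rates. Under an *exact optimization* protocol, agents switch only to best responses, and the rate of switching to a unique best response is given by a Lipschitz function.

Such a dynamic is **admissible** if each type's motion has two properties. It vanishes exactly when the type plays only best responses. Otherwise, it has a positive inner product with the type's payoff vector. The Smith dynamic and the standard and tempered best response dynamics are examples.

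In a regular game the rates are bounded almost everywhere, which is Zusai's Assumption 2. By his Theorem 1 and Corollary 1, $V^F$ is therefore Lipschitz in the variational norm, and there is a unique trajectory in $\mathcal X$ from each initial state. If $f$ is a potential, admissibility gives
$$\dot f(X):=\langle F[X],V^F[X]\rangle\ge0,\quad\text{with equality exactly at equilibria.} \tag{4}$$

## 3 Equilibrium existence and stability

### 3.1 Affine payoffs

**Theorem 1 (Weak continuity is automatic for affine payoffs).** *Suppose that a regular game has a potential and that $F[X]$ is affine in $X$. Then the potential is weakly continuous and an equilibrium exists. Under every admissible dynamic, every trajectory approaches the set of equilibria in the weak topology.*

### 3.2 Payoffs of higher degree

**Theorem 2 (Failure of existence and of attraction).** *For every odd $q\ge3$, there are regular team matching games $F^1$ and $F^0$ with matches of size $q$, compact type spaces and $(q-1)$-wise independent matching, with the following properties. Each has the potential (3). In each, $X\mapsto\mathbb E[gF_s[X]]$ is weakly continuous for every $s$ and every bounded measurable $g$. Moreover:*

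*i) $F^1$ has no equilibrium. Under every admissible dynamic, no trajectory has an accumulation point in the variational norm as $t\to\infty$, and the cumulative mass of strategy switches is infinite.*

*ii) $F^0$ has exactly one equilibrium $X^*$. There are a weak neighborhood of $X^*$ and a nonempty norm-open subset of $\mathcal X$ such that no trajectory of any admissible dynamic starting in that subset ever enters that neighborhood.*

For $q=3$, payoffs are quadratic, so Theorem 1 cannot be extended by even one degree. Game $F^1$ meets every hypothesis of Zusai's existence theorem (his Theorem 3) except equicontinuity in the weak topology. Both games meet every hypothesis of his global attraction result (his Corollary 3) except weak continuity of the potential. Part ii) shows that assuming existence and uniqueness of equilibrium does not restore attraction.

**Remark 1.** The order of independence is optimal. If all $q$ types are independent under each $Q_\omega$, then $f$ is the integral of a bounded continuous function against $X^{\otimes q}$. It is then weakly continuous.

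**Remark 2.** Nonexistence cannot be strengthened to nonexistence of ex ante approximate equilibria. Under the standard best response dynamic, $\dot f$ equals the average gain from switching to a best response. Since $f$ is bounded, this gain takes arbitrarily small values along every trajectory.

## 4 Construction of the games

Fix an odd $q\ge3$. The index $\kappa\in\{0,1\}$ distinguishes the two games.

### 4.1 A polynomial on Hilbert space

Let $H=\mathbb R\oplus L^2(0,\infty)$, with norm $\|\cdot\|_2$. For $a=(a_0,y)\in H$, define
$$\ell=\frac{\kappa}{2q}\Big(a_0-\frac12\Big),\qquad U(\xi)=\ell e^{-\xi}+\int_0^\xi e^{-(\xi-\xi')}y(\xi')\,d\xi',$$
$$\Psi_\kappa(a)=c\,a_0+\frac1q\int_0^\infty U(\xi)^q\,d\xi .$$
The map $a\mapsto U$ is affine and continuous into $L^2\cap L^\infty$, so $\Psi_\kappa$ is a continuous polynomial. The number
$$\Gamma=\sup\{\Psi_0(0,y):\|y\|_2=1\}$$
is positive, finite and independent of $c$. Put $\beta=\Gamma(3/4)^q/16$. Fix $c\in(0,\beta]$ so small that
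$$\sigma:=(2qc)^{1/(q-2)}\le\frac1{20q}.$$

**Lemma 1.** *We have $\|\nabla\Psi_\kappa(a)\|_2\ge c$ for all $a$. Suppose that $\|a\|_2\le1$ and $\nabla\Psi_\kappa(a)=\mu a$ for some $\mu>0$. If $\kappa=0$, then $y=0$. If $\kappa=1$, then $\|a\|_2<3/4$.*

Intuitively, when $\kappa=0$, a bump in $U$ always gains by moving away from the origin. The boundary term for $\kappa=1$ also removes the candidate with no bump.

To turn $\Psi_\kappa$ into payoffs, we need coordinates. A **diagonal form** on $\ell^2(I)$ is a polynomial
$$D(a)=\sum_{n\in\mathcal N}\prod_{r=1}^q a_{\iota_r(n)},$$
where $\mathcal N$ is finite or countable and each $\iota_r:\mathcal N\to I$ is injective. A single monomial of degree $q$ is a special case.

**Lemma 2.** *There is an orthonormal basis of $H$, indexed by a countable set $I\ni0$ and having $a_0$ as its $0$-th coordinate, in which*
$$\Psi_\kappa=\Xi+\sum_\alpha b_\alpha D_\alpha .$$
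*Here $\Xi$ is a polynomial of degree at most $q-1$ with absolutely summable coefficients, the $D_\alpha$ are diagonal forms, and $\sum_\alpha|b_\alpha|<\infty$. The $\ell^1$ norm $\|\nabla\Psi_\kappa(a)\|_1$ is bounded on $\{\|a\|_2\le1\}$.*

Fix a finitely supported unit vector $p^\circ$ with $p^\circ_0=0$ and $\Psi_0(p^\circ)\ge\Gamma/2$. Then fix $L\ge\|p^\circ\|_1$ that bounds $\|\nabla\Psi_\kappa\|_1$ on the unit ball for both values of $\kappa$.

### 4.2 The type distribution

A type is $\theta=(z,\eta)$. The coordinates $(z_i)_{i\in I}$ are independent with a common distribution $\nu$, of mean zero and variance one. The private payoff shock $\eta$ is independent of $z$.

For finite $A\subset I$, the functions $z_A=\prod_{i\in A}z_i$ are orthonormal. Given an integer $d$, define
$$\hat m(A)=\mathbb E[mz_A],\qquad a(m)=(\hat m(\{i\}))_{i\in I},\qquad h(m)=\Big(\sum_{|A|\ge2d}\hat m(A)^2\Big)^{1/2}.$$
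Bessel's inequality gives $h(m)\le1$ when $|m|\le1$. Let $\Phi(t)=\mathbb E\operatorname{sign}(t+\eta)$.

**Lemma 3.** *We can choose $d\ge1$, a finitely supported $\nu$, and a symmetric distribution of $\eta$ with bounded density and support $[-R,R]$, such that:*

*i) $\mathbb E|\eta|\le\beta$.*

*ii) $\|a(m)\|_2\le4/5$ whenever $|m|\le1$.*

*iii) If $\|p\|_1\le L$ and $\|p\|_2\ge c$, then $m=\Phi(p\cdot z)$ satisfies $h(m)=0$ and $a(m)=\lambda p/\|p\|_2$ for some $\lambda>3/4$.*

Thus the average best response to the payoff $s(\eta+p\cdot z)$ points exactly in the direction of $p$. Gaussian coordinates would also have this property, but we need bounded ones for (1).

We take $\Theta=(\operatorname{supp}\nu)^I\times[-R,R]$. It is compact and metrizable, and $\mathbb P$ has full support. Let $\Lambda$ be a Lipschitz constant of $\Phi$.

### 4.3 The matching

**Lemma 4.** *For each $\kappa$ and each $\delta>0$, there is a regular team matching game on $(\Theta,\mathbb P)$, with $(q-1)$-wise independent matching and potential (3), such that for $|m|\le1$,*
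$$\pi[m](z,\eta)=\eta+\nabla\Psi_\kappa(a(m))\cdot z+e[m](z),\qquad \|e[m]\|_{L^2}\le\delta h(m)^2, \tag{5}$$
$$\big|f(m)-\mathbb E[\eta m]-\Psi_\kappa(a(m))\big|\le\delta h(m)^2. \tag{6}$$
*The map $m\mapsto\mathbb E[g\,\pi[m]]$ is weakly continuous for every bounded measurable $g$. Furthermore, $\pi[m_2,\dots,m_q]-\eta$ depends on the type only through $z$, and there is $K$ such that*
$$\sup_\theta\big|\pi[m_2,m_3,\dots,m_q]-\pi[m_2',m_3,\dots,m_q]\big|\le K\,\mathbb E|m_2-m_2'| \tag{7}$$
*whenever all arguments are bounded by $6$ in absolute value.*

We define $F^\kappa$ by taking $\delta=\min\{\beta,1/(2\Lambda)\}$. The error in (5) depends only on coefficients of order at least $2d$, and the unperturbed best response has none. This will force the error to vanish at any equilibrium, so that Lemma 1 applies.

## 5 Extension to finitely many players

Equilibria of a team matching game correspond to symmetric strategy profiles. With enough players, we can exclude asymmetric equilibria as well.

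**Theorem 3.** *For every $k$ and all sufficiently large $N$, there is an $N$-player Bayesian game with two actions per player, a finite hidden state space, compact metric type spaces and a continuous common payoff, such that:*

*i) the types of any $k$ players are independent, and jointly independent of the hidden state;*

*ii) there is no Bayesian equilibrium in measurable behavioral strategies.*

Milgrom and Weber (1985) assume that the joint distribution of the state and all types is absolutely continuous with respect to the product of its marginals. By Theorem 3, it is not enough to impose this on the state and groups of any fixed size, even under common interests.

## 6 Concluding remarks

Among regular games with a potential, affine payoffs guarantee existence and global attraction of equilibrium, while quadratic payoffs guarantee neither. Weak continuity is therefore a substantive assumption in Zusai's theorems. It cannot be replaced by Lipschitz continuity in the variational norm together with weak continuity of group-average payoffs.

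Our examples use correlation among all members of a match, and they say nothing against stability under independent matching. We have not optimized $N$ in Theorem 3. In particular, we do not show that three players suffice when asymmetric profiles are allowed.

## A Appendix to Section 3

### A.1 Proof of Theorem 1

Let $X_n\to X$ weakly. The densities are uniformly bounded, and bounded continuous functions are dense in $L^1(\mathbb P)$. Hence $x_n\to x$ weakly in $L^1$.

By (1), $X\mapsto F_s[X](\theta)$ is a norm-continuous affine function on a closed convex subset of $L^1$. Its upper and lower level sets are closed and convex, and thus weakly closed. Therefore $F[X_n]\to F[X]$ pointwise, and in $L^1$ by boundedness. Integrating along a segment gives
$$f(X_n)-f(X)=\langle F[X],X_n-X\rangle+\tfrac12\langle F[X_n]-F[X],X_n-X\rangle\to0 .$$
So $f$ is weakly continuous and has a maximizer $X^*$. The first-order condition $\langle F[X^*],X-X^*\rangle\le0$ for all $X$ makes $X^*$ an equilibrium.

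Attraction now falls under Zusai's Corollary 3; here is a direct argument. We have
$$\dot f(X)=\mathbb E\sum_sx_sG_s(F[X]),\qquad G_s(v):=\sum_{s'}\rho_{ss'}(v)(v_{s'}-v_s).$$
Since ties are null, $G_s$ is continuous at $F[X](\theta)$ for almost all $\theta$. Bounded convergence gives $G_s(F[X_n])\to G_s(F[X])$ in $L^1$. Thus $\dot f$ is weakly continuous, and uniformly so by compactness.

Trajectories are Lipschitz in time, so $t\mapsto\dot f(X_t)$ is uniformly continuous. It is also nonnegative and integrable, and hence tends to zero. By (4), every weak accumulation point is an equilibrium. ∎

### A.2 Proof of Theorem 2

We use the games $F^\kappa$ of Section 4. Lemma 4 gives the properties stated before i) and ii).

**Equilibria.** Let $m$ be an equilibrium. Put $a=a(m)$ and $p=\nabla\Psi_\kappa(a)$. Then $\|a\|_2\le4/5$, $\|p\|_1\le L$ and $\|p\|_2\ge c$. Since ties are null, $m=\operatorname{sign}\pi[m]$ almost surely. By (5),
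$$\mathbb E[m\mid z]=\Phi\big(p\cdot z+e[m](z)\big).$$
Lemma 3 iii) gives $h(\Phi(p\cdot z))=0$. By Bessel's inequality,
$$h(m)\le\|\Phi(p\cdot z+e[m])-\Phi(p\cdot z)\|_{L^2}\le\Lambda\delta h(m)^2\le\tfrac12h(m).$$
Hence $h(m)=0$ and $e[m]=0$. Lemma 3 iii) now gives $\nabla\Psi_\kappa(a)=\mu a$ with $\mu>0$ and $\|a\|_2>3/4$.

For $\kappa=1$, this contradicts Lemma 1, so $F^1$ has no equilibrium.

For $\kappa=0$, Lemma 1 gives $y=0$. Then $p=(c,0)$, and $m$ equals
$$m^*=\operatorname{sign}(\eta+cz_0).$$
Conversely, Lemma 3 iii) gives $h(m^*)=0$ and $a(m^*)=(\lambda,0)$ with $\lambda>3/4$. Thus $\pi[m^*]=\eta+cz_0$, and $m^*$ is an equilibrium.

**Dynamics in $F^1$.** The potential is bounded and nondecreasing along a trajectory, so it has a limit $\bar f$. Suppose $X_{t_n}\to Y$ in norm with $t_n\to\infty$, and let $Y_t$ be the trajectory from $Y$. Since $V^F$ is Lipschitz, $X_{t_n+t}\to Y_t$ for every $t\ge0$. Hence $f(Y_t)\equiv\bar f$. By (4), $Y$ is an equilibrium, which is impossible.

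In particular, $\int_0^\infty\|\dot X_t\|\,dt=\infty$, since otherwise $X_t$ would converge in norm. The aggregate switching rate is at least $\|\dot X_t\|/2$, so its integral is infinite.

**Dynamics in $F^0$.** The function $a_0(m)=\int sz_0\,dX$ is weakly continuous. Thus $\{m:a_0(m)>3/4\}$ is a weak neighborhood of $m^*$. In this neighborhood, Lemma 3 ii) gives
$$\|y\|_2^2\le\tfrac{16}{25}-\tfrac9{16}<\big(\tfrac3{10}\big)^2 .$$
Since $\Gamma(3/10)^q=16(2/5)^q\beta\le2\beta$, inequality (6) yields
$$f(m)\le\mathbb E|\eta|+c+\Gamma(3/10)^q+\delta\le5\beta .$$

On the other hand, $m^\circ=\Phi(p^\circ\cdot z)$ has $\mathbb E[\eta m^\circ]=0$, $h(m^\circ)=0$ and $a(m^\circ)=\lambda p^\circ$ with $\lambda>3/4$. Therefore
$$f(m^\circ)=\lambda^q\Psi_0(p^\circ)\ge8\beta .$$
The set $\{f>5\beta\}$ is nonempty, norm-open and disjoint from the neighborhood. By (4), it is forward invariant under every admissible dynamic. ∎

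## B Appendix to Section 4

### B.1 Proof of Lemma 1

We have $U'+U=y$, $U(0)=\ell$ and $|U|\le|\ell|+\|y\|_2/\sqrt2$. Differentiation gives
$$\nabla\Psi_\kappa(a)=\Big(c+\frac\kappa{2q}\int_0^\infty U^{q-1}e^{-\xi}d\xi,\ w\Big),\qquad w(\xi)=\int_\xi^\infty e^{-(\xi'-\xi)}U(\xi')^{q-1}d\xi' .$$
The first coordinate is at least $c$ because $q-1$ is even.

Now suppose $\nabla\Psi_\kappa(a)=\mu a$ with $\mu>0$ and $\|a\|_2\le1$. Then $y=w/\mu$ is continuously differentiable. From $w-w'=U^{q-1}$ we obtain
$$\mu(U-U'')=U^{q-1}. \tag{B.1}$$
Since $U,U'\in L^2$, we have $U\to0$ at infinity. Hence $w\to0$ and $U'\to0$ as well. Multiplying (B.1) by $U'$ and integrating gives
$$U'^2=U^2-\frac{2}{q\mu}U^q. \tag{B.2}$$
If $U$ vanishes somewhere, so does $U'$, and uniqueness for (B.1) gives $U\equiv0$. Thus $U$ has the sign of $\ell$ everywhere. By Fubini's theorem,
$$\mu\|y\|_2^2=\langle w,y\rangle=\int_0^\infty U^{q-1}(U-\ell e^{-\xi})\,d\xi. \tag{B.3}$$

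**Case $\ell=0$.** Here $U\equiv0$ and $y=0$. This settles $\kappa=0$. For $\kappa=1$, it gives $a=(1/2,0)$. In the remaining cases, $\kappa=1$.

**Case $\ell<0$.** Here $a_0<1/2$ and $U^q<0$. By (B.3) and the equation for the first coordinate,
$$\mu\|y\|_2^2\le\Big(\frac12-a_0\Big)\frac1{2q}\int_0^\infty U^{q-1}e^{-\xi}d\xi\le\Big(\frac12-a_0\Big)\mu a_0 .$$
Hence $\|a\|_2^2\le a_0/2<1/4$.

**Case $\ell>0$.** Here $a_0>1/2$ and $0<U\le1/(4q)+1/\sqrt2<1$. By (B.2), $U^{q-1}\le U^{q-2}\le q\mu/2$. The equation for the first coordinate gives
$$\mu/2<\mu a_0\le c+\mu/4 .$$
Thus $\mu<4c$ and $U\le(q\mu/2)^{1/(q-2)}\le\sigma$. It follows that
$$a_0=\tfrac12+2q\,U(0)\le\tfrac12+2q\sigma\le\tfrac35 .$$

The part of the curve (B.2) with $U>0$ is a single orbit of (B.1). So, for some $\xi_0\in\mathbb R$,
$$U(\xi)=\Big(\frac{q\mu}2\operatorname{sech}^2\frac{(q-2)(\xi-\xi_0)}2\Big)^{1/(q-2)}\le4\sigma e^{-|\xi-\xi_0|}.$$
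By (B.3),
$$\|y\|_2^2\le\frac1\mu\int U^q\le\frac q2\int U^2\le8q\sigma^2\le\frac1{50q}.$$
Therefore $\|a\|_2^2\le9/25+1/150<9/16$. ∎

### B.2 Proof of Lemma 2

Let $(\chi_j)_{j\ge0}$ be the Haar basis of $L^2(0,1)$, extended by zero, with $\chi_0$ the constant function. The translates $\chi_j(\cdot-n)$, for integers $n\ge0$, form an orthonormal basis of $L^2(0,\infty)$. Let $I$ consist of $0$ and all pairs $(n,j)$. Put
$$\varphi_j(\xi)=\int_0^\xi e^{-(\xi-\xi')}\chi_j(\xi')\,d\xi'\quad(\xi\ge0),\qquad \varphi_j(\xi)=0\quad(\xi<0).$$

For a nonconstant Haar function of level $k$, the primitive $H_j(\xi)=\int_0^\xi\chi_j$ is supported on the same dyadic interval and is bounded by $2^{-k/2}$. Hence $\sum_{j\ge1}|H_j|\le4\cdot\mathbf 1_{[0,1]}$. Integration by parts gives
$$\varphi_j(\xi)=H_j(\xi)-\int_0^\xi e^{-(\xi-\xi')}H_j(\xi')\,d\xi' .$$
Also $|\varphi_0(\xi)|\le e^{1-\xi}$. So there is $C\ge1$ such that, for $\xi\ge0$,
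$$\sum_j|\varphi_j(\xi)|\le Ce^{-\xi},\qquad\sum_{n,j}|\varphi_j(\xi-n)|\le2C. \tag{B.4}$$

Expand $\int U^q$ using
$$U(\xi)=\ell e^{-\xi}+\sum_{n,j}a_{n,j}\varphi_j(\xi-n).$$
By (B.4), the terms containing at least one factor $\ell e^{-\xi}$ give monomials of degree at most $q$ with absolutely summable coefficients. Those of degree $q$ are diagonal forms. The others, together with $ca_0$, go into $\Xi$.

Each remaining term is indexed by $(n_r,j_r)_{r\le q}$. Write $n_r=n+k_r$ with $\min_rk_r=0$. Its coefficient is
$$\int_0^\infty\prod_{r=1}^q\varphi_{j_r}(\xi-k_r)\,d\xi,$$
which does not depend on $n$. Summing over $n\ge0$ gives a multiple of the diagonal form with $\iota_r(n)=(n+k_r,j_r)$. Since some $k_r$ is zero, the absolute values of these multiples sum to at most
$$q\int_0^\infty Ce^{-\xi}(2C)^{q-1}d\xi<\infty .$$

For a diagonal form, the Cauchy–Schwarz inequality applied to two factors gives $\sum_n\prod_r|a_{\iota_r(n)}|\le\|a\|_2^q$. This justifies the rearrangements. Since $q-1\ge2$, the same argument gives $\|\nabla D(a)\|_1\le q\|a\|_2^{q-1}$. Termwise differentiation proves the last claim. ∎

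### B.3 Proof of Lemma 3

Let $d$ be odd. Let $\nu$ be the Gaussian quadrature distribution with $d+1$ nodes for the standard normal law. Its moments agree with the normal moments up to order $2d+1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt d$. They therefore lie in $[-\zeta,\zeta]$, where $\zeta=2\sqrt d$.

Put $R=L\zeta$. Let $\eta/R$ have density proportional to $(T_d(t)/t)^2$ on $[-1,1]$, where $T_d$ is the Chebyshev polynomial. Since $d$ is odd, this is an even polynomial of degree $2d-2$. Hence $\Phi$ agrees on $[-R,R]$ with a polynomial $\tilde\Phi$ of degree $2d-1$. We show that all three claims hold for large $d$.

**i)** We have $|T_d(t)|=|\sin(d\arcsin t)|\le\min\{1,d|t|\}$. Also $|T_d(t)|\ge2d|t|/\pi$ for $|t|\le1/d$. Thus
$$\mathbb E|\eta|=R\,\frac{\int_0^1T_d(t)^2t^{-1}dt}{\int_0^1T_d(t)^2t^{-2}dt}\le2L\sqrt d\;\frac{1/2+\log d}{4d/\pi^2}\longrightarrow0 .$$

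**ii)** For every finitely supported unit vector $p$, the moments of $p\cdot z$ are standard normal up to order $2d+1$. Along any sequence of such vectors with $d\to\infty$, the method of moments gives convergence in law to the standard normal. The second moments equal one, so
$$\mathbb E|p\cdot z|\longrightarrow\sqrt{2/\pi}\in(3/4,4/5), \tag{B.5}$$
uniformly in $p$. The claim follows from $\|a(m)\|_2=\sup_p\mathbb E[m\,p\cdot z]\le\sup_p\mathbb E|p\cdot z|$.

**iii)** First let $p\ne0$ be finitely supported with $\|p\|_1\le L$. Then $|p\cdot z|\le R$, so $\Phi(p\cdot z)=\tilde\Phi(p\cdot z)$. If $|A|\ge2d$, each monomial of this polynomial omits some variable in $A$. Hence $\mathbb E[z_A\Phi(p\cdot z)]=0$.

Let $(g_i)$ be independent standard normal variables, and put $t=\|p\|_2\le L$. Moment matching, rotation invariance and moment matching again give
$$\mathbb E[z_i\Phi(p\cdot z)]=\mathbb E[g_i\tilde\Phi(p\cdot g)]=\frac{p_i}t\,\mathbb E[g_0\tilde\Phi(tg_0)]=\frac{p_i}t\,\lambda,$$
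where $\lambda=\mathbb E[z_0\Phi(tz_0)]$. Both identities extend to all nonzero $p$ with $\|p\|_1\le L$ by truncation and bounded convergence.

Finally, for $t\ge c$,
$$\lambda=\mathbb E[z_0\operatorname{sign}(tz_0+\eta)]\ge\mathbb E|z_0|-2\,\mathbb E\big[|z_0|\mathbf 1\{t|z_0|\le|\eta|\}\big]\ge\mathbb E|z_0|-\frac{2\,\mathbb E|\eta|}c .$$
By (B.5) and the limit in i), this exceeds $3/4$ for large $d$. ∎

### B.4 Proof of Lemma 4

**Step 1: a matching for each diagonal form.** Fix $D_\alpha$, with index set $\mathcal N$ and maps $\iota_1,\dots,\iota_q$. Let $0<\tau\le\zeta^{-q}$. Define a distribution $Q_{\alpha,\tau}$ of $q$ types as follows. Independently for each $n\in\mathcal N$, the block $(z^1_{\iota_1(n)},\dots,z^q_{\iota_q(n)})$ has density
$$1+\tau\prod_{r=1}^qz^r_{\iota_r(n)}$$
with respect to $\nu^{\otimes q}$. All remaining coordinates and all shocks are drawn independently from their marginal distributions.

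The blocks are disjoint because the $\iota_r$ are injective. Each density is nonnegative, and integrating out any one of its variables gives $1$. Thus any $q-1$ types are independent with distribution $\mathbb P$.

For bounded measurable $m_2,\dots,m_q$, we claim that
$$\mathbb E_{\alpha,\tau}\Big[\prod_{r=2}^qm_r(\theta^r)\,\Big|\,\theta^1=(z,\eta)\Big]=\sum_{J\subset\mathcal N\text{ finite}}\tau^{|J|}z_{\iota_1(J)}\prod_{r=2}^q\hat m_r(\iota_r(J)). \tag{B.6}$$
We have $|\tau^{|J|}z_{\iota_1(J)}|\le1$. Since there are at least two factors, the Cauchy–Schwarz and Bessel inequalities give
$$\sum_J\prod_{r=2}^q|\hat m_r(\iota_r(J))|\le\prod_{r=2}^q\|m_r\|_{L^2}. \tag{B.7}$$
So the series converges uniformly and is continuous in $z$.

If the $m_r$ depend on finitely many coordinates, (B.6) follows by expanding a finite product of densities. In general, approximate each $m_r$ by its conditional expectations given finitely many coordinates. These are uniformly bounded and converge in $L^2$. The left side of (B.6) then converges in $L^1$, and the right side converges uniformly by (B.7). This proves the claim. The same formula holds with any member in place of member 1.

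**Step 2: cancelling the unwanted orders.** Choose distinct $t_1,\dots,t_{2d}\in(0,1]$. By invertibility of the Vandermonde matrix, there are numbers $\gamma_l^0$ with
$$\sum_l\gamma^0_lt_l^k=\mathbf 1\{k=1\}\qquad(0\le k<2d).$$
Set $\tau_l=\varepsilon t_l$, $\gamma_l=\gamma_l^0/\varepsilon$ and $M_k=\sum_l\gamma_l\tau_l^k$. For small $\varepsilon\in(0,\zeta^{-q}]$,
$$M_k=\mathbf 1\{k=1\}\quad(k<2d),\qquad |M_k|\le\varepsilon\sum_l|\gamma_l^0|\le\frac{\delta}{q\sum_\alpha|b_\alpha|}\quad(k\ge2d). \tag{B.8}$$

Let $\bar Q_{\alpha,\tau}$ be the average of $Q_{\alpha,\tau}$ over permutations of the members. The weights $qb_\alpha\gamma_l$ have a finite total absolute value $B>0$. They sum to zero because $M_0=0$. Grouping the positive and the negative weights, we can write
$$q\sum_{\alpha,l}b_\alpha\gamma_l\bar Q_{\alpha,\tau_l}=\frac B2(Q_{+1}-Q_{-1}), \tag{B.9}$$
where $Q_{+1}$ and $Q_{-1}$ are mixtures of the $\bar Q_{\alpha,\tau_l}$. They are exchangeable and $(q-1)$-wise independent, with marginals $\mathbb P$. They define the matching.

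**Step 3: the common payoff.** In $q\Xi$, replace each monomial $a_{i_1}\cdots a_{i_k}$ by $\prod_{r\le k}s_rz^r_{i_r}$, and average over permutations of the members. The resulting series converges uniformly to a continuous function $u_\Xi$. Define
$$u=\sum_{r=1}^q\eta^rs_r+u_\Xi+B\,\omega\,s_1\cdots s_q .$$
Each term of $u_\Xi$ involves at most $q-1$ members, whose types are independent. Together with (B.6) and (B.9), this gives
$$\pi[m]=\eta+\nabla\Xi(a(m))\cdot z+\sum_\alpha b_\alpha\sum_{r=1}^q\sum_JM_{|J|}\,z_{\iota_r(J)}\prod_{r'\ne r}\hat m(\iota_{r'}(J)), \tag{B.10}$$
$$f(m)=\mathbb E[\eta m]+\Xi(a(m))+\sum_\alpha b_\alpha\sum_JM_{|J|}\prod_{r=1}^q\hat m(\iota_r(J)). \tag{B.11}$$
Here the maps $\iota_r$ and the range of $J$ depend on $\alpha$.

The terms with $|J|=1$ sum to $\sum_\alpha b_\alpha\nabla D_\alpha(a(m))\cdot z$ in (B.10), and to $\sum_\alpha b_\alpha D_\alpha(a(m))$ in (B.11). The other terms with $|J|<2d$ vanish by (B.8). For $|m|\le1$, the Cauchy–Schwarz inequality gives
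$$\sum_{|J|\ge2d}\ \prod_{r'\ne r}|\hat m(\iota_{r'}(J))|\le h(m)^2 .$$
Since $\|z_A\|_{L^2}=1$ and $|\hat m(A)|\le1$, the triangle inequality and (B.8) prove (5) and (6).

**Step 4: regularity.** By (B.6), (B.7) and summability of the weights, $\pi[m_2,\dots,m_q]-\eta$ is a continuous function of $z$. It is uniformly bounded when $|m_r|\le6$. This range covers all signed measures in Definition 1.

The left side of (7), at a given type, is at most a constant times
$$\mathbb E\big[|m_2-m_2'|(\theta^2)\,\big|\,\theta^1\big]=\mathbb E|m_2-m_2'|,$$
because $u$ is bounded and $\theta^1,\theta^2$ are independent. The bound holds almost everywhere, and then everywhere by continuity and full support. This proves (7). Changing one argument at a time gives (1).

For fixed $z$, strategy $+1$ is optimal against $m$ and $-1$ is optimal against $m'$ only if $\eta$ lies in an interval of length at most $\sup|\pi[m]-\pi[m']|$. The density of $\eta$ is bounded, so (2) follows.

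Changing one argument of $W$ at a time and using (7), we obtain
$$f(m')-f(m)=\mathbb E\big[\pi[m](m'-m)\big]+O\big((\mathbb E|m'-m|)^2\big).$$
Thus $f$ is a potential.

Finally, multiply (B.10) by a bounded $g$ and integrate. Each $z_A$ is replaced by $\hat g(A)$. Every resulting term is weakly continuous in $m$, because $\hat m(A)=\int sz_A\,dX$. For fixed $\alpha$ and $r$, the tails of the sum over $J$ are bounded, uniformly in $|m|\le1$, by a constant times the $\ell^2$ tails of $(\hat g(\iota_r(J)))_J$. The coefficients $b_\alpha$ and those of $\Xi$ are absolutely summable. Hence $\mathbb E[g\,\pi[m]]$ is a uniform limit of weakly continuous functions. ∎

## C Appendix to Section 5

### Proof of Theorem 3

Choose an odd $q\ge3$ with $q>k$, and take the ingredients of $F^1$. Let $N\ge q$ satisfy $N-1>\Lambda K(q-1)$.

Nature draws $\omega$ and, independently, a uniformly random set $T$ of $q$ players. The types of the players in $T$ follow $Q_\omega$. The other types are drawn independently from $\mathbb P$. The hidden state is $(\omega,T)$, and everyone receives the payoff $u$ generated by the members of $T$. Conditional on the hidden state, any $q-1$ types are independent with distribution $\mathbb P$. This proves i).

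Suppose $(m_1,\dots,m_N)$ is a Bayesian equilibrium. Up to a term independent of her action $s$, player $i$'s interim payoff is $(q/N)\,s\,\pi_i(\theta)$. Here $\pi_i$ is the average of $\pi[(m_j)_{j\in J}]$ over all sets $J$ of $q-1$ other players. By Lemma 4, $\pi_i=\eta+g_i(z)$ for some function $g_i$. Hence $m_i=\operatorname{sign}(\eta+g_i(z))$ almost surely.

Compare players $i$ and $j$. Sets $J$ containing neither player contribute equally to $\pi_i$ and $\pi_j$. The remaining sets form a fraction $(q-1)/(N-1)$ of each average, and they are paired by exchanging $i$ and $j$. By (7),
$$\mathbb E|m_i-m_j|=\mathbb E|\Phi(g_i)-\Phi(g_j)|\le\Lambda\sup_z|g_i-g_j|\le\frac{\Lambda K(q-1)}{N-1}\,\mathbb E|m_i-m_j| .$$
The coefficient is less than one, so all players use the same strategy $m$. Then $m=\operatorname{sign}\pi[m]$ is an equilibrium of $F^1$, contradicting Theorem 2. ∎
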